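# Estimating Expected Covering Numbers from a Single Sample

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications.* Primary 62G05, 60E15. Secondary 62G20, 68Q32.

*Key words and phrases.* Empirical covers, annealed entropy, balanced covering radius, complexity regularization.

## Abstract

Many risk bounds for a class of bounded real-valued functions involve its expected covering number on a random sample. So does the balanced covering radius of Lugosi and Nobel. This expectation can be dominated by samples that are essentially never observed. We ask whether it can nevertheless be recovered from the sample at hand.

Let $\hat s_n$ be the radius $r$ at which the observed entropy crosses $nr$. For every class and every distribution, the observed and expected covering numbers are shown to agree within a factor close to one, after a change of radius of order $\sqrt{r\hat s_n}+\hat s_n$. In particular, the balanced empirical covering radius always estimates its population counterpart within a universal factor.

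The order of the change of radius is optimal. At radii as large as $\hat s_n/16$, no procedure can in general tell whether the logarithm of the expected covering number is of order $nr$ or of order $n$. Moreover, no procedure estimates the balanced covering radius with uniformly vanishing relative error.

## 1 Introduction

Let $Z_1,\dots,Z_n$ be independent observations with distribution $P$, and let $\mathcal H$ be a class of functions with values in $[0,1]$. In prediction problems $Z_i=(X_i,Y_i)$, and $\mathcal H$ consists of the losses $\ell(f(x),y)$ of the rules in a model class. Write $Pg=\mathbf Eg(Z_1)$ and $\widehat P_ng=n^{-1}\sum_i g(Z_i)$.

Let $\widehat N(r)$ be the least size of a set $\mathcal H_0\subseteq\mathcal H$ such that each $h\in\mathcal H$ satisfies $\widehat P_n|h-h'|\le r$ for some $h'\in\mathcal H_0$. Set
$$\overline N(r)=\mathbf E\widehat N(r).$$
The annealed entropy $\log\overline N(r)$ governs the classical uniform deviation inequalities for real-valued classes; see Pollard (1984), Haussler (1992) and Vapnik (1998).

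### 1.1 Observed and expected complexity

Lugosi and Nobel (1999) measure the complexity of $\mathcal H$ by its balanced covering radius
$$\bar r_n=\inf\Big\{r:\ r\ge\sqrt{8n^{-1}\log\overline N(r/2)}\Big\}\vee\sqrt{8/n}.$$
Their model selection procedure uses the radius $\hat r_n$ obtained by putting $\widehat N$ in place of $\overline N$. Their Lemma 3 gives $\mathbf E\hat r_n\le2\bar r_n$, which suffices for an oracle inequality. It leaves open the possibility that $\hat r_n$ is far smaller than the quantity it is meant to assess. This suggests the following question.

> To what extent does one sample determine $\bar r_n$ and, more generally, the function $\overline N$?

A simple example shows the difficulty. Let $P$ be non-atomic, let $B$ have small probability $\theta$, and let $\mathcal H$ contain all $[0,1]$-valued functions that vanish off $B$. On a typical sample $\widehat N(2\theta)=1$ and $\log\widehat N(\theta/16)=O(n\theta)$. With probability $\theta^n$, however, every observation falls in $B$, and a comparison of volumes then gives $\widehat N(r)\ge(2er)^{-n}$. Therefore
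$$\overline N(\theta/16)\ge2^n. \tag{1}$$
A bound on $\overline N(r)$ must thus balance probabilities of order $r^n$ against covering numbers of order $r^{-n}$. A tail inequality that loses a constant factor in the exponent cannot do this.

### 1.2 Earlier work

The closest result is due to Boucheron, Lugosi and Massart (2000). They showed that the logarithm of the shatter coefficient $S$ of a class of sets is concentrated, and that $\log\mathbf ES\le\mathbf E\log_2S$. Their method counts distinct words over a finite alphabet, and so concerns covers of radius zero. By (1), the corresponding inequality for covering numbers is false.

Antos, Kégl, Linder and Lugosi (2002) used concentration of the empirical fat-shattering dimension. Covering numbers have been bounded in terms of such dimensions by Bartlett, Kulkarni and Posner (1997), Mendelson and Vershynin (2003), and recently Alon, Hanneke, Moran and Waknine (2026). These bounds do not compare $\overline N$ with $\widehat N$: in the example, the empirical dimension at scale $2\theta$ is about $n\theta$, while the observed entropy is zero.

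Comparisons between empirical and true distances are well developed; see Pollard (1984), Haussler (1992), and Rakhlin, Sridharan and Tsybakov (2017). They control $\widehat N$ on an event of high probability, but not the contribution of the remaining samples to $\overline N$.

Later work on model selection turned to Rademacher averages, which are known to concentrate. We refer to Koltchinskii (2001), Bartlett, Boucheron and Lugosi (2002), Lugosi and Wegkamp (2004), and Bartlett, Bousquet and Mendelson (2005). We know of no converse to the inequality $\mathbf E\hat r_n\le2\bar r_n$ in the literature, even for classes of sets.

### 1.3 Summary

Section 2 contains the comparison between $\widehat N$ and $\overline N$ (Theorem 1) and its consequences for the balanced radii (Theorem 2). Section 3 gives the matching negative results. Section 4 treats data-driven covering radii and unbounded classes. The theorems are proved in Section 5.

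## 2 The comparison theorem

### 2.1 Preliminaries and assumptions

To avoid questions of measurability, the sample space is assumed to be standard Borel and $\mathcal H$ countable. Nothing is assumed about $P$.

It costs little to treat $L_1$ and $L_2$ covers together. Fix $p\in[1,2]$ and define the pseudometrics
$$d_n(h,h')=\big(\widehat P_n|h-h'|^p\big)^{1/2},\qquad d(h,h')=\big(P|h-h'|^p\big)^{1/2}.$$
Let $\widehat N(r)$ be the least number of sets $\{h:d_n^2(h,h')\le r\}$, with $h'\in\mathcal H$, that cover $\mathcal H$. Define $N(r)$ in the same way from $d$, and let $\overline N=\mathbf E\widehat N$. For $p=1$ these are the covering numbers of Section 1. For $p=2$ they are $L_2$ covering numbers at radius $\sqrt r$. In all cases $\widehat N(r)\le\lceil1/r\rceil^n$.

**Definition.** The *empirical critical radius* of $\mathcal H$ is
$$\hat s_n=\inf\{r\ge1/n:\ \log\widehat N(r)\le nr\}.$$
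The *critical radius* $\bar s_n$ is defined likewise from $\overline N$.

### 2.2 Accuracy of the empirical complexities

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $0<\delta<1/2$, and put*
$$\hat t=\hat s_n+\frac{\log(1/\delta)}n,\qquad r^+=\big(\sqrt r+c\sqrt{\hat t}\,\big)^2 .$$
*With probability at least $1-2\delta$, simultaneously for all $r>0$,*
$$\overline N(r^+)\le(1+\delta)\,\widehat N(r)\qquad\text{and}\qquad\widehat N(r^+)\le(1+\delta)\,\overline N(r).$$

**Remark 1.** Here $\overline N(r^+)$ is the deterministic function $\overline N$ evaluated at an observable point. The theorem is therefore a confidence band for $\overline N$ that is computed from the data alone. It compares the covering numbers themselves, not only their logarithms.

**Remark 2.** When $p=2$, the number $\sqrt{\hat s_n}$ is the empirical solution of Le Cam's equation, in which the $L_2$ entropy at radius $\epsilon$ is set equal to $n\epsilon^2$. The observed and expected $L_2$ covering numbers thus agree up to an additive shift of that order in the radius.

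For the rest of the paper $p=1$, except in Lemmas 2 to 4 and the proof of Theorem 1.

**Theorem 2.** *There is a universal constant $C$ such that the following hold.*

1. *For $0<\delta<1/2$, with probability at least $1-2\delta$,*
$$\bar r_n\le C\Big(\hat r_n+\frac{\log(1/\delta)}n\Big)\qquad\text{and}\qquad\bar s_n\le C\Big(\hat s_n+\frac{\log(1/\delta)}n\Big).$$
2. *$\bar r_n/C\le\mathbf E\hat r_n\le2\bar r_n$ and $\bar s_n/C\le\mathbf E\hat s_n\le2\bar s_n$.*
3. *If $\hat s_n/\hat r_n\to0$ in probability, then $\hat r_n/\bar r_n\to1$ in probability. The class and the distribution may vary with $n$.*

**Remark 3.** The first oracle inequality of Lugosi and Nobel involves $\bar r_n$. Their second, for the best choice of radii, involves a quantity of the order of $\bar s_n$. By Theorem 2, both are observable up to universal factors.

**Remark 4.** The condition in part 3 holds whenever $\bar s_n=o(n^{-1/2})$. This covers the finite-dimensional classes of their Section 5.1. It also covers classification under the discrete distributions with finite mean of their Section 5.5.

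### 2.3 Discussion

The exact balance called for by (1) comes from the following inequality. For every countable class $\mathcal G$ of non-negative functions,
$$\mathbf E\sup_{g\in\mathcal G}\prod_{i=1}^n\big(1+g(Z_i)\big)\le\exp\Big(\mathbf E\sup_{g\in\mathcal G}\sum_{i=1}^ng(Z_i)\Big). \tag{2}$$
We have not seen (2) stated before. It is an analogue of the bound of McMullen (1991) and Vitale (1996) for the Wills functional of a Gaussian process, a functional that Mourtada (2023) relates to metric entropy. For $g\le1$, it implies the Poisson bound on the upper tail of the supremum obtained by Boucheron, Lugosi and Massart (2000). Park and Pham (2024) describe that upper tail in a different way.

To pass from (2) to covering numbers, we maximize a product over the convex hull of the class, as in the factorization of Lozanovskii (1969). The maximizer gives small weights to the unusual observations. After this reweighting the class lies in a ball of typical radius, and the cost in volume is controlled by the product in (2).

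## 3 Lower bounds

Throughout this section $k=k_n$ is a sequence of integers with $k\to\infty$ and $k/n\to0$.

**Theorem 3.** *Let $0<\epsilon\le1/5$. For large $n$ there are a distribution, a finite class $\mathcal H$ and a radius $r\in[k/(4n),k/(3n)]$ such that $\log|\mathcal H|\le4\epsilon^2nr$,*
$$\mathbf P\{\widehat N(r)=1\}\to1,\qquad\text{and}\qquad\log\overline N\big((1+\epsilon/8)r\big)\ge\epsilon^2nr/10 .$$

In this example $\hat s_n\le4\epsilon^2r$, so a shift of $\sqrt{r\hat s_n}/16$ is too small. The shift in Theorem 1 therefore has the right order, however small the ratio $\hat s_n/r$ may be.

One might hope to do better with a more elaborate statistic than $\widehat N$. Say that a distribution $P_0$ and a finite family $\{P_\phi\}$, both depending on $n$, are *indistinguishable* if the total variation distance between $P_0^n$ and the average of the $P_\phi^n$ tends to zero.

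**Theorem 4.** *Each of the following occurs, for large $n$, for some finite class $\mathcal H$ and some indistinguishable $P_0$ and $\{P_\phi\}$.*

1. *With $r=k/(16n)$ and $L$ a prescribed positive integer,*
$$\log\overline N(r/L)\le C_L\,nr\ \text{ under }P_0,\qquad\log\overline N(r)\ge n\log2\ \text{ under every }P_\phi .$$
*Here $C_L$ depends only on $L$, and under $P_0$ one has $\hat s_n\le16r$ with probability tending to one.*
2. *Under every $P_\phi$, the radius $\bar r_n$ is at least $1.025$ times its value under $P_0$.*

**Remark 5.** By part 2, no statistic is within a factor $1.01$ of $\bar r_n$ with probability $2/3$ under all of these distributions, even if $\mathcal H$ is known. We have not determined the best factor. The proof of Theorem 1 gives $c=4000$, and no attempt was made to reduce it.

## 4 Applications

### 4.1 Data-driven covering radii

The second estimate $\psi_n$ of Lugosi and Nobel covers each loss class $\mathcal H_j$ on the first $m=n/2$ observations. It then minimizes a penalized empirical risk on the remaining ones. As they note in their Remark 6, the radii are fixed in advance, so their bound does not involve the optimal ones.

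Let $\hat s^{(j)}$ and $\bar s^{(j)}$ be the critical radii of $\mathcal H_j$ at sample size $m$. Write $L$ for the risk and $L_j^*$ for its infimum over the $j$th model class.

**Proposition 1.** *If $\mathcal H_j$ is covered at radius $2\hat s^{(j)}$, then for a universal constant $C$,*
$$\mathbf EL(\psi_n)\le\inf_{j\ge1}\Big[5L_j^*+C\bar s^{(j)}+\frac{C\log j}n\Big].$$

**Proof.** Let $M_j$ be the size of the $j$th cover and $L_j'$ the least risk in it. Lemma 5 of Lugosi and Nobel (1999) bounds the expected risk, given the first half of the data, by
$$\inf_j\big[5L_j'+44(\log M_j+2\log j)/m\big]+106/m .$$
Here $\log M_j\le2m\hat s^{(j)}$. Also $L_j'\le L_j^*+4\hat s^{(j)}+2\Delta^2$, where $\Delta=\sup|d_m-d|$ on $\mathcal H_j$.

By Markov's inequality, $3\bar s^{(j)}$ is admissible in the sense of Section 5. Lemma 3 then gives $\mathbf E\Delta^2\le3\cdot26^2\bar s^{(j)}$. It remains to use $\mathbf E\hat s^{(j)}\le2\bar s^{(j)}$ and $\bar s^{(j)}\ge1/m$. □

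For every $r$ one has $\bar s^{(j)}\le r+m^{-1}(1+\log\overline N(r))$, so the estimate matches the bound for the best fixed radii. Localized Rademacher penalties yield oracle inequalities of the same kind. Theorem 2 adds that the annealed term in this bound is not wasteful: it has the order of $\mathbf E\hat s^{(j)}$.

### 4.2 Unbounded classes

Inequality (2) needs no boundedness. As a result, the classical entropy condition for the uniform law of large numbers forces the annealed entropy to stay bounded, under a first moment assumption only.

**Proposition 2.** *Let $\mathcal H$ be a countable class of real functions with an integrable envelope. Suppose that $n^{-1}\log\widehat N(r)\to0$ in probability for every $r>0$. Then $N$ is finite, and $\overline N(r)\to N(r)$ at every continuity point $r$ of $N$.*

**Proof.** The class of functions $|h-h'|$ satisfies the same two hypotheses. By Theorem II.24 of Pollard (1984), they imply that $\sup|d_n^2-d^2|\to0$ almost surely. Integrability of the envelope gives convergence in mean as well. Hence $N$ is finite, and $\widehat N(r)\to N(r)$ almost surely at continuity points. It remains to prove uniform integrability.

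Put $b=r/220$. Choose a map $\pi:\mathcal H\to\mathcal H$ with finite range such that $a=\sup_hP|h-\pi h|<b$. Apply Lemma 2 with $\rho=nb$ to the sample values of the functions $h-\pi h$. Together with (4), it gives
$$\widehat N(r)\le|\pi(\mathcal H)|\,W_n,\qquad W_n=\int_0^\infty e^{-t}\,\Pi\big(t/(nb)\big)\,dt .$$
Since $\mathbf E\sup_h\widehat P_n|h-\pi h|\to a$, inequality (5) yields $\limsup\mathbf EW_n\le w:=(1-a/b)^{-1}$.

For each $g=|h-\pi h|$, almost surely $\prod_i(1+tg(Z_i)/(nb))\to e^{tPg/b}$ for all $t\ge0$. Fatou's lemma gives $\liminf W_n\ge w$ almost surely. Therefore
$$\mathbf E|W_n-w|=\mathbf EW_n-w+2\mathbf E(w-W_n)_+\to0,$$
and the required uniform integrability follows. □

## 5 Proofs

The first lemma is proved one coordinate at a time, in the manner of Maurey (1991).

**Lemma 1.** *Inequality (2) holds for every countable class $\mathcal G$ of non-negative functions.*

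**Proof.** By monotone convergence we may take $\mathcal G$ finite and its members bounded.

Consider first one observation $Z$ and arbitrary constants $a_g$. Put $a=\max_ga_g$ and $D=\max_g(a_g+g(Z))-a\ge0$. If $t=a-a_g$, then $g(Z)\le D+t$, and hence
$$e^{a_g}(1+g(Z))\le e^ae^{-t}(1+D+t)\le e^a(1+D).$$
As $1+\mathbf ED\le e^{\mathbf ED}$, it follows that
$$\log\mathbf E\max_ge^{a_g}(1+g(Z))\le\mathbf E\max_g\big(a_g+g(Z)\big). \tag{3}$$

Now define
$$F_j=\max_g\Big[\sum_{i\le j}\log(1+g(Z_i))+\sum_{i>j}g(Z_i)\Big].$$
Let $\mathbf E_j$ denote integration over $Z_j$, and $\mathbf E_{>j}$ integration over $Z_{j+1},\dots,Z_n$. The map $f\mapsto\log\mathbf E_je^f$ is convex. Jensen's inequality and (3) therefore give
$$\log\mathbf E_j\exp(\mathbf E_{>j}F_j)\le\mathbf E_{>j}\log\mathbf E_je^{F_j}\le\mathbf E_{>j-1}F_{j-1}.$$
Thus $\mathbf E\exp(\mathbf E_{>j}F_j)$ is non-increasing in $j$. Its values at $j=n$ and $j=0$ are the two sides of (2). □

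**Lemma 2.** *Let $A\subset\mathbb R^n$ be bounded and non-empty, and let $B$ be the closed convex hull of $\{(|a_i|^p)_{i\le n}:a\in A\}$. For $\rho>0$ put*
$$\Pi(\lambda)=\max_{b\in B}\prod_{i=1}^n(1+\lambda b_i),\qquad\Lambda=\sup_{\lambda\ge0}e^{-\lambda\rho}\,\Pi(\lambda).$$
*Then $A$ can be partitioned into at most $\Lambda$ sets, on each of which $\sum_i|a_i-a_i'|^p\le220\rho$.*

**Proof.** Since $\Pi$ grows polynomially, the supremum is attained at some pair $(\lambda,b^*)$. Let $w_i=(1+\lambda b_i^*)^{-1}$.

For $b\in B$ and $t>0$, the vector $\lambda b^*+tb$ lies in $(\lambda+t)B$. Differentiating at $t=0$ and using maximality, we get
$$\sum_iw_ib_i\le\rho\qquad\text{for all }b\in B.$$
Stationarity in $\lambda$ gives $\lambda\rho=\sum_i(1-w_i)$, and this also holds if $\lambda=0$. Consequently
$$\Lambda=\prod_i\frac{e^{w_i-1}}{w_i}.$$
Each factor is at least $1$ and at least $1/(ew_i)$.

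Let $I=\{i:w_i<1/(4e)\}$. Every $a\in A$ has $\sum_{i\notin I}|a_i|^p\le4e\rho$. The coordinates outside $I$ therefore contribute at most $16e\rho$ to $\sum_i|a_i-a_i'|^p$. This settles the case of empty $I$.

Otherwise consider the convex bodies
$$K=\Big\{u\in\mathbb R^I:\sum_{i\in I}w_i|u_i|^p\le\rho\Big\},\qquad K_0=\Big\{u\in\mathbb R^I:\sum_{i\in I}|u_i|^p\le4e\rho\Big\}.$$
The projection of $A$ lies in $K$, and $K_0\subseteq K$. Take a maximal family of disjoint translates of $K_0$ centered in $K$. They all lie in $2K$, so their number is at most
$$\frac{\operatorname{vol}(2K)}{\operatorname{vol}(K_0)}=\prod_{i\in I}\frac2{(4ew_i)^{1/p}}\le\prod_{i\in I}(ew_i)^{-1/p}\le\Lambda^{1/p}\le\Lambda .$$
The corresponding translates of $2K_0$ cover $K$. On each of them $\sum_{i\in I}|u_i-u_i'|^p\le64e\rho$. Finally, $16e+64e<220$. □

We record two facts for later use. As $\Pi$ is non-decreasing,
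$$e^{-\lambda\rho}\,\Pi(\lambda)\le\int_\lambda^\infty\rho e^{-\rho t}\,\Pi(t)\,dt. \tag{4}$$
Next, suppose that $A$ consists of the sample values of a countable class of functions $g$. Lemma 1, applied to the rational convex combinations of the functions $\lambda|g|^p$, gives
$$\mathbf E\,\Pi(\lambda)\le\exp\Big(\lambda n\,\mathbf E\sup_g\widehat P_n|g|^p\Big). \tag{5}$$

Call a number $\tau\ge1/n$ *admissible* if
$$\mathbf P\{\log\widehat N(\tau)\le n\tau\}\ge e^{-n\tau}.$$
The number $1$ is admissible, and so is every number larger than an admissible one. Let $\Delta=\sup_{h,h'}|d_n(h,h')-d(h,h')|$. The next lemma is a variant of the usual relative deviation bounds. Its hypothesis concerns only a set of samples of small probability.

**Lemma 3.** *If $\tau$ is admissible, then $\mathbf P\{\Delta>23\sqrt\tau\}\le\frac12e^{-n\tau}$ and $\mathbf E\Delta^2\le26^2\tau$.*

**Proof.** Let $A$ be the set of samples on which $\log\widehat N(\tau)\le n\tau$, and put
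$$f(z)=\min_{y,y'\in A}\#\{i:z_i\notin\{y_i,y_i'\}\}.$$
Theorem 3.1.1 of Talagrand (1995) states that $\mathbf P\{f\ge t\}\le2^{-t}P^n(A)^{-2}$. Hence $f\le8n\tau$ except with probability $e^{-3.5n\tau}$.

When $f\le8n\tau$, the squared distance $d_n^2$ is at most $8\tau$ plus the sum of the squared distances on two samples in $A$. Each of those samples gives a partition of $\mathcal H$ into at most $e^{n\tau}$ sets of squared diameter at most $4\tau$. Their common refinement has at most $e^{2n\tau}$ sets, and $d_n^2\le16\tau$ on each.

Let $d_n'$ be the distance on an independent sample $Z_1',\dots,Z_n'$. Let $E$ be the event that $\mathcal H$ has a net of radius $\sqrt{32\tau}$ and size at most $e^{4n\tau}$ for the pseudometric $(d_n^2+d_n'^2)^{1/2}$. Refining once more shows that $\mathbf P(E^c)\le2e^{-3.5n\tau}$.

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$. This changes neither the joint distribution nor the pseudometric, so the net may be chosen before the swaps. Fix $g=|h-h'|^p$, and let $a,a'$ be its two sample means. Then
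$$|\sqrt a-\sqrt{a'}|\le\frac{|a-a'|}{\sqrt{a+a'}},\qquad\sum_i\big(g(Z_i)-g(Z_i')\big)^2\le n(a+a').$$
By Hoeffding's inequality, $|\sqrt a-\sqrt{a'}|>5\sqrt\tau$ with conditional probability at most $2e^{-12.5n\tau}$.

There are at most $e^{8n\tau}$ pairs of net points. Replacing $h,h'$ by net points changes $d_n-d_n'$ by at most $2\sqrt2\sqrt{32\tau}=16\sqrt\tau$. As $n\tau\ge1$,
$$\mathbf P\{\sup|d_n-d_n'|>21\sqrt\tau\}\le2e^{-3.5n\tau}+2e^{-4.5n\tau}\le\tfrac14e^{-n\tau}.$$

For a fixed pair with $Pg>0$ we have $\mathbf E(d_n'-d)^2\le\operatorname{Var}(\widehat P_ng)/Pg\le1/n$. If $Pg=0$, then $d_n'=d$ almost surely. Thus $|d_n'-d|\le2\sqrt\tau$ with probability at least $1/2$. Applying this conditionally on the first sample, to a pair with $|d_n-d|>23\sqrt\tau$, proves the first assertion.

That assertion also holds for every $t\ge\tau$ in place of $\tau$. Therefore
$$\mathbf E\Delta^2\le23^2\Big(\tau+\frac{e^{-n\tau}}{2n}\Big)\le26^2\tau.\qquad\square$$

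**Lemma 4.** *If $\tau$ is admissible, then for every $r>0$,*
$$\overline N\big((\sqrt r+2600\sqrt\tau)^2\big)\le N(r)+e^{-n\tau}.$$

**Proof.** By Lemma 3, some sample satisfies both $\log\widehat N(\tau)\le n\tau$ and $\Delta\le23\sqrt\tau$. Its cover gives a deterministic map $\pi:\mathcal H\to\mathcal H$ with at most $e^{n\tau}$ values and with $d(h,\pi h)\le24\sqrt\tau$ for all $h$. Hence
$$n\,\mathbf E\sup_hd_n^2(h,\pi h)\le n\,\mathbf E(24\sqrt\tau+\Delta)^2\le\mu:=2500\,n\tau .$$

Apply Lemma 2 with $\rho=2\mu$ to the sample values of the functions $h-\pi h$. Classify each $h$ by the value $\pi h$ and by the set containing $h-\pi h$. Choosing one member from each class shows that, on every sample,
$$\widehat N(440\mu/n)\le e^{n\tau}\Lambda .$$
By (5), $\mathbf E\Pi(\lambda)\le e^{\lambda\mu}$ for all $\lambda\ge0$.

Let $F=\{\Delta>23\sqrt{5\mu/n}\}$. Lemma 3 gives $\mathbf P(F)\le e^{-5\mu}$. Put $r'=(\sqrt r+2600\sqrt\tau)^2$. Off $F$ we have $\Delta\le2600\sqrt\tau$, so $\widehat N(r')\le N(r)$. On $F$ we use $\widehat N(r')\le e^{n\tau}\Lambda$, which holds because $r'\ge440\mu/n$.

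By (4),
$$\Lambda\le\Pi(1)+\int_1^\infty2\mu e^{-2\mu t}\,\Pi(t)\,dt .$$
The integral has expectation at most $2e^{-\mu}$. Since $(1+b)^2\le1+3b$ on $[0,1]$, we have $\Pi(1)^2\le\Pi(3)$. The Cauchy–Schwarz inequality then gives
$$\mathbf E[\Pi(1)I_F]\le e^{3\mu/2}e^{-5\mu/2}=e^{-\mu}.$$
Altogether $\overline N(r')\le N(r)+3e^{n\tau-\mu}\le N(r)+e^{-n\tau}$. □

**Proof of Theorem 1.** Let $\tau_0$ be the infimum of the admissible numbers, and let $l=n^{-1}\log(1/\delta)$. Then $\tau=2(\tau_0\vee l)$ is admissible and $e^{-n\tau}\le\delta$.

If $1/n<t<\tau_0$, then $t$ is not admissible, so
$$\mathbf P\{\hat s_n<t\}\le\mathbf P\{\log\widehat N(t)\le nt\}<e^{-nt}.$$
Hence $\mathbf P\{\hat s_n<\tau_0\}\le e^{-n\tau_0}$. The inequality $\tau>2\hat t$ requires both $\tau_0>l$ and $\hat s_n<\tau_0$. It therefore has probability at most $\delta$.

With probability at least $1-\delta/2$ we have $\Delta\le23\sqrt\tau$. On this event, for all $r>0$,
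$$N\big((\sqrt r+23\sqrt\tau)^2\big)\le\widehat N(r),\qquad\widehat N\big((\sqrt r+23\sqrt\tau)^2\big)\le N(r). \tag{6}$$
The first of these inequalities and Lemma 4 give
$$\overline N\big((\sqrt r+2623\sqrt\tau)^2\big)\le\widehat N(r)+\delta\le(1+\delta)\widehat N(r).$$
Taking expectations in the first inequality of (6) gives $(1-\delta/2)N((\sqrt r+23\sqrt\tau)^2)\le\overline N(r)$. Combining this with the second, we find that on the same event
$$\widehat N\big((\sqrt r+46\sqrt\tau)^2\big)\le(1+\delta)\overline N(r).$$
When $\tau\le2\hat t$, both assertions follow with $c=4000$. □

**Proof of Theorem 2.** Work on the event of Theorem 1. If $r>\hat r_n$, then $\log\widehat N(r/2)\le nr^2/8$ and $nr^2/8\ge1$. With $R=2(1+\delta)(r/2)^+$ it follows that
$$\log\overline N(R/2)\le\delta+nr^2/8\le nR^2/8,$$
so $\bar r_n\le R$. The argument is symmetric in $\widehat N$ and $\overline N$. Thus
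$$\bar r_n\le(1+\delta)\big(\sqrt{\hat r_n}+c\sqrt{2\hat t}\,\big)^2,\qquad\hat r_n\le(1+\delta)\big(\sqrt{\bar r_n}+c\sqrt{2\hat t}\,\big)^2. \tag{7}$$

Since $\widehat N(1)=1$, we have $\hat r_n<4$. For $\hat r_n<r<4$, $\log\widehat N(r/2)\le nr^2/8\le nr/2$. Hence $\hat s_n\le\hat r_n/2$, and (7) gives the first inequality of part 1. For the second, take $r=2\hat s_n$. Then $\log\overline N(r^+)\le1+nr\le nr^+$, so $\bar s_n\le r^+$.

The lower bounds in part 2 follow from part 1 with $\delta=1/4$, because $n^{-1}\log4\le2\hat s_n\le\hat r_n$. The bound $\mathbf E\hat r_n\le2\bar r_n$ is Lemma 3 of Lugosi and Nobel (1999). For $r>\bar s_n$, Markov's inequality gives $\mathbf P\{\hat s_n>r+t\}\le e^{-nt}$. Hence $\mathbf E\hat s_n\le\bar s_n+1/n\le2\bar s_n$.

Part 3 follows from (7) with $\delta=1/n$, as $\hat r_n\ge\sqrt{8/n}$. □

In the remaining proofs $\mathcal U$ denotes a finite family of functions with values in $[-1,1]$ that contains zero. Let $N^\circ(t)$ be the least number of $\ell_1$ balls of radius $t$ in $\mathbb R^n$, with arbitrary centers, that cover the sample values of $\mathcal U$. The second half of the next proof follows the converse argument of rate distortion theory (Berger, 1971).

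**Proof of Theorem 3.** Let $M=\lceil\exp(0.54\epsilon^2k)\rceil$. Let $Z$ be uniform on $[-1,1]^M$ with probability $k/n$, and zero otherwise. Let $\mathcal U$ consist of zero and the $M$ coordinate functions, and let $\mathcal H=\{(1+u)/2:u\in\mathcal U\}$. Put
$$\rho=(0.5+0.31\epsilon)k,\qquad\rho'=(0.5+0.5\epsilon-0.55\epsilon^2)k,\qquad r=\rho/(2n).$$
Then $\rho'\ge(1+\epsilon/8)\rho$, and $r$ and $|\mathcal H|$ satisfy the stated bounds for large $n$.

Let $K$ be the number of non-zero observations. Given $K$, the values of the coordinate functions at these observations form independent uniform vectors $U_1,\dots,U_M$ in $[-1,1]^K$. The inequality $\sinh x\le xe^{x^2/6}$ for $x\ge0$ and Chernoff's bound give
$$\mathbf P\{\pm(\|U_j\|_1-K/2)\ge t\mid K\}\le e^{-6t^2/K}. \tag{8}$$

With probability tending to one, $K\le(1+\epsilon/100)k$. In that case $\rho-K/2\ge0.305\epsilon k$. By (8), the conditional probability that $\max_j\|U_j\|_1>\rho$ is then at most $Me^{-0.55\epsilon^2k}\to0$. Therefore
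$$\mathbf P\Big\{\max_{u\in\mathcal U}\sum_i|u(Z_i)|\le\rho\Big\}\to1. \tag{9}$$
On this event the constant $1/2$ is an $r$-cover of $\mathcal H$.

Now condition on $K=\lceil(1+\epsilon)k\rceil$. By Stirling's formula this event has probability
$$\exp\big\{-k\big[(1+\epsilon)\log(1+\epsilon)-\epsilon+o(1)\big]\big\}\ge\exp\{-k(\epsilon^2/2+o(1))\}.$$
If $V$ is uniform on $[-1,1]$ and $|v|\le1$, then $|V|-|V-v|$ lies in $[-|v|,|v|]$ and has mean $-v^2/2$. Hoeffding's lemma gives $\mathbf Ee^{|V|-|V-v|}\le1$. Hence, for every $v\in[-1,1]^K$,
$$\mathbf P\{\|U_j\|_1-\|U_j-v\|_1\ge t\}\le e^{-t}.$$

Call $U_j$ *long* if $\|U_j\|_1\ge K/2-\sqrt K$. For large $n$ we have $K/2-\sqrt K-\rho'-1\ge\log M$. So $U_j$ is long and within distance $\rho'+1$ of a given $v$ with probability at most $1/M$. The probability that this happens for $K^2$ or more indices $j$ is at most $1/(K^2)!$.

Take a union bound over the $(2K+1)^K$ points $v$ of the cube whose coordinates are multiples of $1/K$. The center of any ball may be projected onto the cube and rounded to such a point, at a cost of at most one in the radius. Thus, with probability tending to one, no ball of radius $\rho'$ contains $K^2$ long vectors.

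By (8) and Markov's inequality, at least $M/2$ vectors are long with probability at least $1-2e^{-6}$. So $N^\circ(\rho')\ge M/(2K^2)$ with conditional probability at least $1/2$. For large $n$ we conclude that
$$\mathbf EN^\circ(\rho')\ge\exp\{k(0.04\epsilon^2-o(1))\}\ge\exp(\epsilon^2k/30). \tag{10}$$
Since $\widehat N(\rho'/(2n))\ge N^\circ(\rho')$ and $k\ge3nr$, the theorem follows. □

The last lemma hides the unusual samples from the statistician. It uses one parity constraint for each set in a monotone family, a device from secret sharing (Benaloh and Leichter, 1990).

**Lemma 5.** *Let $X_1,\dots,X_n$ be independent and uniform on a finite set $\mathcal X$, on which $\mathcal U$ is defined. Fix $\rho>0$, and call $I\subseteq\mathcal X$ heavy if $\sum_{x\in I}|u(x)|>\rho$ for some $u\in\mathcal U$. Assume that $\mathcal X$ is heavy. Let $\eta$ be the probability that the $X_i$ are not distinct or form a heavy set.*

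*For every $\gamma>0$ there are a finite set $\mathcal Y$, a finite class $\mathcal H$ on $\mathcal X\times\mathcal Y$ containing the constant $1/2$, and distributions $P_0$ and $\{P_\phi\}$ with uniform first marginal, such that the following hold.*

1. *The total variation distance between $P_0^n$ and the average of the $P_\phi^n$ is at most $\eta$.*
2. *Under every $P_\phi$, $\widehat N(t/(2n))\ge N^\circ(t)$ for all $t>0$.*
3. *Under $P_0$, with probability at least $1-\gamma$, every $h\in\mathcal H$ has sample values $\frac12+\frac12u(X_i)I\{i\in J\}$, where $u\in\mathcal U$ and the points $X_i$, $i\in J$, are distinct and do not form a heavy set. In particular $\widehat N(\rho/(2n))=1$ on this event.*

**Proof.** Let $\mathcal B$ be the family of heavy sets, and let $\mathcal Y=\mathbb Z_q^{\mathcal B}$. Let $\Phi$ be the set of maps $\phi:\mathcal X\to\mathcal Y$ such that $\sum_{x\in I}\phi(x)_I=0$ for every $I\in\mathcal B$. Define
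$$\mathcal H=\big\{(x,y)\mapsto\tfrac12+\tfrac12u(x)I\{y=\phi(x)\}:\ u\in\mathcal U,\ \phi\in\Phi\big\}.$$
Let $P_0$ be uniform on $\mathcal X\times\mathcal Y$, and let $P_\phi$ be uniform on the graph of $\phi$. Assertion 2 holds because, under $P_\phi$, the sample values of $\mathcal H$ include those of $(1+\mathcal U)/2$.

A set that is not heavy omits a point of every heavy set. The restriction to it of a uniform element of $\Phi$ therefore has independent uniform values. This proves assertion 1.

For assertion 3, take $J=\{i:Y_i=\phi(X_i)\}$. If the conclusion fails, then either two of the $Y_i$ coincide, or some subsample forms a heavy set $I$ and the $I$th coordinates of its $Y_i$ sum to zero. Under $P_0$ this has probability at most $(n^2+2^n)/q$, which is at most $\gamma$ for large $q$. □

**Proof of Theorem 4.** In both parts we take $\gamma\le1/n$ so small that the exceptional event of Lemma 5 contributes at most one to the expected covering number in question. This is possible because $\widehat N(r)\le\lceil1/r\rceil^n$.

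For part 1, let $B$ contain a fraction $k/n$ of a large set $\mathcal X$. Let $\mathcal U$ consist of all functions that vanish off $B$ and whose values are multiples of $1/n$ in $[-1,1]$. Take $\rho=2k$. A set is then heavy exactly when it has more than $2k$ points in $B$. Thus $\eta\to0$ if $|\mathcal X|$ grows fast enough.

With probability at least $\frac12(k/n)^n$, the observations are distinct points of $B$. In that case any cover by balls of radius $k/8$ becomes a cover of $[-1,1]^n$ when the radius is increased by one. Comparing volumes gives $N^\circ(k/8)\ge n!/(k/8+1)^n$. Hence, under every $P_\phi$ and for large $n$,
$$\overline N\Big(\frac k{16n}\Big)\ge\frac12\Big(\frac k{e(k/8+1)}\Big)^n\ge2^n .$$

Under $P_0$, let $K$ be the number of $X_i$ in $B$. Off the exceptional event, each $h$ differs from $1/2$ on at most $2k$ of these observations, and on no others. Classify $h$ by that set and by its values there, to accuracy $1/(32L)$. This gives $\widehat N(r/L)\le2^K(32L)^{2k}$. Since $\mathbf E2^K\le e^k$,
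$$\overline N(r/L)\le1+e^k(32L)^{2k}.$$
Off the exceptional event we also have $\widehat N(k/n)=1$, so $\hat s_n\le16r$.

For part 2, take the example of Theorem 3 with $\epsilon=1/5$ and $k=\lceil n^{3/4}\rceil$. Let $\mathcal X$ index $Q$ independent draws from its distribution, and regard $\mathcal U$ as a family of functions on $\mathcal X$. For fixed $n$, as $Q\to\infty$, the probability in (9) and the expectation in (10) converge almost surely to their original values, by the strong law for bounded $V$-statistics. We may therefore choose $\mathcal X$ heavy, with $\eta\to0$ and $\mathbf EN^\circ(\rho')\ge\frac12e^{k/750}$.

Apply Lemma 5, and let $r=\rho/(2n)$, which is of order $n^{-1/4}$. Under $P_0$ we have $\overline N(r)\le2$, so $\bar r_n\le2r$ for large $n$. Under every $P_\phi$ and for large $n$,
$$\log\overline N(1.025r)\ge k/750-\log2>n(2.05r)^2/8,$$
since the right side is of order $\sqrt n$. Hence $\bar r_n\ge2.05r$. □

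## References

[1] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[2] A. Antos, B. Kégl, T. Linder, and G. Lugosi. Data-dependent margin-based generalization bounds for classification. *Journal of Machine Learning Research*, 3:73–98, 2002.

[3] P. L. Bartlett, S. Boucheron, and G. Lugosi. Model selection and error estimation. *Machine Learning*, 48:85–113, 2002.

[4] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

[5] P. L. Bartlett, S. R. Kulkarni, and S. E. Posner. Covering numbers for real-valued function classes. *IEEE Transactions on Information Theory*, 43:1721–1724, 1997.

[6] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, pages 27–35. Springer, 1990.

[7] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

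[8] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures and Algorithms*, 16:277–292, 2000.

[9] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

[10] V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Transactions on Information Theory*, 47:1902–1914, 2001.

[11] G. Ya. Lozanovskii. On some Banach lattices. *Siberian Mathematical Journal*, 10:419–431, 1969.

[12] G. Lugosi and A. B. Nobel. Adaptive model selection using empirical complexities. *Annals of Statistics*, 27:1830–1864, 1999.

[13] G. Lugosi and M. Wegkamp. Complexity regularization via localized random penalties. *Annals of Statistics*, 32:1679–1697, 2004.

[14] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1:188–197, 1991.

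[15] P. McMullen. Inequalities between intrinsic volumes. *Monatshefte für Mathematik*, 111:47–53, 1991.

[16] S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

[17] J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

[18] J. Park and H. T. Pham. On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199:1293–1321, 2024.

[19] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[20] A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824, 2017.

[21] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

[22] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

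[23] R. A. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 24:2172–2178, 1996.
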